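# On Learnability by Nearest Neighbor Classifiers under the Best Feature Map

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a $k$-nearest neighbor (kNN) classifier depends on the features in which distances are measured, and its failures are often blamed on a poor choice of them. For linear classifiers, the limits of what any choice of features can achieve have been studied for over two decades. For kNN, the known lower bounds either fix the metric or apply to every learner. They leave open which concept classes become PAC learnable by kNN once the features are chosen as well as possible.

We answer this question. A class is learnable by kNN under some feature map if and only if its domain can be linearly ordered so that every concept changes label a bounded number of times. If $d$ is the least such bound, the optimal worst-case error is of order $kd/n$ for large $n$, and *one real-valued feature* attains it. If no bound exists, the error exceeds an absolute constant for every $n$, every $k$ and every dissimilarity, symmetric or not. This happens for decision stumps in the plane, for a class with constant margin, and for a class of VC dimension one. For halfplanes, even randomized feature maps fail.

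## 1 Introduction

A kNN classifier labels a query by a majority vote among the $k$ most similar training examples. With one neighbor, its limiting error is at most twice the Bayes error [9]. With a suitably growing $k$, it is consistent for every distribution on a Euclidean space [23]. Neither statement says how many examples are needed, and irrelevant attributes alone can make that number very large [18].

The usual remedy is to change the representation, which is the main way in which prior knowledge enters a kNN classifier. In the PAC model, prior knowledge is a concept class $\mathcal H$ that contains the target. This leads to a basic question: *for which classes $\mathcal H$ is there a feature map under which kNN learns every concept of $\mathcal H$ under every input distribution, and at what rate?* As far as we know, it has remained open even whether every class of finite VC dimension has such a map.

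**Challenges.** A lower bound has to defeat all feature maps, of any dimension, designed with full knowledge of $\mathcal H$. Volume and packing arguments are therefore unavailable. The familiar complexity measures also point in the wrong direction.

A first guess is that *finite VC dimension suffices*. This is true when the features may depend on the input distribution (Section 5.2), but otherwise it fails already in VC dimension one. A more cautious guess is that *classes that are linearly separable in low dimension, or with a large margin, are easy for kNN after a suitable embedding*. Both versions of this guess fail too.

**Summary of Results and Contributions.** The answer is given by the *alternation number* $\operatorname{alt}(\mathcal H)$, the least $d$ such that, in some linear order of the domain, every concept changes label at most $d$ times. We prove that $\mathcal H$ is learnable by kNN exactly when $d$ is finite. In that case the optimal error is $\Theta(kd/n)$ for $n\ge kd^2$. Without distance ties, it is $\Theta(\min\{1,kd/n\})$ for all $n$ and $k$.

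The main step turns an arbitrary dissimilarity into one linear order. Whenever a concept alternates often in this order, the construction supplies many points that are at least as close to the opposite class as to each other. Without ties, this gives a comparison that involves no concept class: *every dissimilarity is matched, up to a constant factor in worst-case error, by a single real-valued feature, for all concepts at once.*

We also consider feature maps drawn at random, independently of the learning problem. They can learn some classes of infinite alternation number, but we show that they cannot learn halfplanes.

## 2 Related Work

Most of nearest neighbor theory takes the metric as given. This includes universal consistency [8, 23], rates under conditions that tie the distribution to the metric [6], and bounds in terms of margins, doubling dimension or nets [13, 19]. An early PAC analysis [1] restricts the input distribution. The metric itself is optimized in [3], on average over a prior on targets. The only lower bound we know that holds for a given class under *every* metric is the bound $\Omega(\mathrm{VC}(\mathcal H)/n)$ for arbitrary learners [15]. Our bound can be constant when the VC dimension is one. The closest work in its aim is that of Ben-David, Eiron and Simon [4], who proved limitations of embeddings for linear classifiers. Randomized versions of their question appear in [17].

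The alternation number is the crossing number of the best spanning path, a notion from range searching [7]. It is related to sign rank [2] and to the contiguity of graphs [10]. In online learning on a given graph, [5, 16] linearize a spanning tree and run a nearest neighbor rule on the resulting path, and our upper bound is a statistical version of that idea. Our main contribution is the converse, in which no graph with small cuts is given. Its proof borrows cycle contraction from algorithms for branchings and tours [11, 12]. The obstructions that it finds are essentially independent sets in the class cover catch digraphs of [20].

## 3 Preliminaries

Let $\mathcal X$ be a countable set and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ a nonempty class. A *dissimilarity* is any function $\rho\colon\mathcal X\times\mathcal X\to\mathbb R$. A feature map $f$ into a metric space gives $\rho(x,x')=\operatorname{dist}(f(x),f(x'))$. The definition also covers inner-product search and separate encoders for queries and examples.

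The training points $X_1,\dots,X_n$ are drawn independently from a distribution $\mu$ and labeled by a concept $h$. Each carries an independent *mark*, uniform on $[0,1]$. For a query $x$, the *key* of a marked point $(y,u)$ is $(\rho(x,y),u)$, and keys are compared lexicographically. For $1\le k\le n$, the classifier $\hat h_{n,k}(x)$ returns the majority label of the $k$ training points with the smallest keys. Split votes are decided arbitrarily. Using marks has the same law as breaking distance ties by index.

We call $\rho$ *tie-free* if $\rho(x,\cdot)$ is injective for every $x$. Breaking ties between distinct points by a fixed order of $\mathcal X$ amounts to using a tie-free dissimilarity. With $X\sim\mu$ independent of the sample, define

$$R_{n,k}(\rho,h)=\sup_\mu\ \mathbb P\big(\hat h_{n,k}(X)\ne h(X)\big),\qquad R_{n,k}(\rho,\mathcal H)=\sup_{h\in\mathcal H}R_{n,k}(\rho,h).$$

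The class $\mathcal H$ is *kNN-learnable* if $R_{n,k_n}(\rho_n,\mathcal H)\to0$ for some sequences $\rho_n$ and $k_n$.

For a linear order $<$ on $\mathcal X$, let $\operatorname{alt}_<(h)$ be the supremum of the number of label changes along finite increasing sequences. Put

$$\operatorname{alt}(\mathcal H)=\min_<\ \sup_{h\in\mathcal H}\operatorname{alt}_<(h)\in\{0,1,\dots,\infty\}.$$

After enumerating $\mathcal X=\{x_1,x_2,\dots\}$, each order yields a strictly increasing feature and a metric:

$$f_<(x_i)=2^{-i-1}+\sum_{j:\,x_j<x_i}2^{-j},\qquad \rho_<(x,x')=|f_<(x)-f_<(x')|. \tag{3.1}$$

## 4 Impact of Feature Maps on kNN Learnability

This section states the main results and derives them from five ingredients. The ingredients are proved in Appendix A, in their order of appearance.

**Overview of Results.** The alternation number decides learnability and determines the optimal rate.

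**Theorem 4.1.** *Let $d=\operatorname{alt}(\mathcal H)$ and $c=1/2400$.*

*(a) If $d<\infty$, there is an order $<$ with $R_{n,k}(\rho_<,\mathcal H)\le 2kd/(n+1)$ for all $k\le n$.*

*(b) If $\rho$ is tie-free, or if $\rho$ is arbitrary and $n\ge kd^2$, then*
$$R_{n,k}(\rho,\mathcal H)\ge c\min\{1,\,kd/n\}.$$

*(c) For every $\rho$ and all $k\le n$,*
$$R_{n,k}(\rho,\mathcal H)\ge c\min\{1,\,kd^{1/3}/n\}.$$

*In particular, $\mathcal H$ is kNN-learnable if and only if $\operatorname{alt}(\mathcal H)<\infty$.*

Without ties, the comparison with the real line holds concept by concept.

**Theorem 4.2.** *For every tie-free $\rho$ there is an order $<$ such that, for all $h\colon\mathcal X\to\{0,1\}$ and all $k\le n$,*
$$R_{n,k}(\rho_<,h)\le 3200\,R_{n,k}(\rho,h).$$

**Implications.** For a class that contains a nonconstant concept, the best error over all $\rho$ and $k$ is either $\Theta(1/n)$ or bounded away from zero. No intermediate rate occurs.

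The theorem also shows that linear classifiers are at least as powerful as kNN in this model. By (3.1), every downward closed set $D$ is strictly separated from its complement by the threshold $\sum_{x_j\in D}2^{-j}$. A concept with at most $d$ alternations is therefore the sign of a polynomial of degree at most $d$ in $f_<$, as in [2]. So every kNN-learnable class consists of halfspaces over the $d+1$ features $1,f_<,\dots,f_<^d$. Section 5 shows that the converse fails.

The lower bounds have a combinatorial part, which finds obstructions, and a probabilistic part, which turns them into hard distributions. We treat these in turn.

### 4.1 Exposed Sets

**Definition 4.3.** A finite set $A$ is *exposed* for $h$ if $h$ is constant on $A$ and every $x\in A$ has a *witness* $z_x\in\mathcal X$ with

$$h(z_x)\ne h(x)\qquad\text{and}\qquad \rho(x,z_x)\le\rho(x,x')\quad\text{for all }x'\in A\setminus\{x\}.$$

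It is *strict* if the witnesses can be chosen to make all these inequalities strict. It *has a hub* if they can be chosen all equal. We write $s_\rho(h)$ for the supremum of the sizes of exposed sets.

All three properties pass to subsets. For a tie-free $\rho$, every exposed set is strict. The central step shows that one order serves all concepts without large exposed sets.

**Theorem 4.4.** *For every $\rho$ there is a linear order $<$ on $\mathcal X$ such that $\operatorname{alt}_<(h)\le4s_\rho(h)$ for all $h\colon\mathcal X\to\{0,1\}$.*

With ties, a large exposed set need not cause a large error, because each witness may be tied with many correctly labeled points. However, many ties create a hub for *another* concept of the class.

**Lemma 4.5.** *Let $A$ be exposed for some $h\in\mathcal H$. Suppose that any two points of $A$ receive different labels from some concept in $\mathcal H$. Then some $g\in\mathcal H$ has an exposed set of size at least $(|A|/32)^{1/3}$ that is strict or has a hub.*

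### 4.2 Error Rates of a kNN Classifier

On the line, errors can only occur near label changes.

**Lemma 4.6.** *Under $\rho_<$ and any $\mu$, the probability that some of the $k$ nearest neighbors of $X$ has a label other than $h(X)$ is at most $2k\operatorname{alt}_<(h)/(n+1)$.*

For the lower bounds, an *initial segment* for a query $x$ is the set of all marked points whose key is at most some given value.

**Lemma 4.7.** *A query $x$ is misclassified with probability at least $3/8$ in each of the following cases.*

*(i) $\mu\{y:h(y)=h(x)\}\le k/(16n)$.*

*(ii) For some initial segment $I$, a marked training point lies in $I$ and has label $h(x)$ with probability at most $k/(16n)$, and it lies in $I$ and has the other label with probability at least $k/n$.*

**Lemma 4.8.** *Let $A$ be exposed for $h$, with $|A|=m\ge1$.*

*(i) If $m=1$ or $n\ge2km^2$, then $R_{n,k}(\rho,h)\ge km/(100n)$.*

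*(ii) If $A$ is strict or has a hub, then $R_{n,k}(\rho,h)\ge\frac1{400}\min\{1,km/n\}$ for all $k\le n$.*

**Proof of the main results.** Theorem 4.1(a) is Lemma 4.6 applied to an optimal order. For the remaining claims we may assume $d\ge1$. Theorem 4.4 gives

$$\sup_{h\in\mathcal H}s_\rho(h)\ge d/4. \tag{4.1}$$

If $\rho$ is tie-free, Lemma 4.8(ii) gives, for every $h$,

$$R_{n,k}(\rho,h)\ge\tfrac1{400}\min\{1,\,k\,s_\rho(h)/n\}. \tag{4.2}$$

Together with (4.1), this proves the first case of (b). For the order of Theorem 4.4, Lemma 4.6 gives $R_{n,k}(\rho_<,h)\le8\min\{1,k\,s_\rho(h)/n\}$. So (4.2) also proves Theorem 4.2.

If $n\ge kd^2$, take an exposed set of size $m=\lceil d/4\rceil$ from (4.1). Either $m=1$, or $m\le d/2$ and hence $2km^2\le n$. Lemma 4.8(i) gives the second case of (b).

For (c), call two points equivalent if every concept of $\mathcal H$ labels them alike. Let $\mathcal X_0$ contain one point from each equivalence class. Any order on $\mathcal X_0$ extends to $\mathcal X$ by placing equivalent points consecutively, and this adds no alternations for concepts in $\mathcal H$. Hence (4.1) also holds with exposed sets inside $\mathcal X_0$, and these satisfy the hypothesis of Lemma 4.5. We obtain an exposed set that is strict or has a hub, of size at least $(d/128)^{1/3}\ge d^{1/3}/6$. When $d=\infty$, we obtain arbitrarily large ones. Lemma 4.8(ii) finishes the proof. ∎

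**Discussions.** The hard distributions have finite support, so the lower bounds also apply to uncountable domains through their countable subsets.

The characterization is unchanged by bounded label noise. Suppose each training label is flipped independently with probability at most $1/2-\gamma$. Lemma 4.6 and Hoeffding's inequality bound the probability of disagreeing with $h$ by $2kd/(n+1)+e^{-2\gamma^2k}$. For finite $d$, this vanishes when $k\to\infty$ and $k/n\to0$.

## 5 Examples and Randomized Features

### 5.1 Concept Classes

**Proposition 5.1.**

*(a) The $D$ coordinate functions on $\{0,1\}^D$ have alternation number at least $(2^D-1)/D$.*

*(b) On $\mathbb Z^2$, the rows and columns $\mathbf 1\{x_i=a\}$ have infinite alternation number. So do the decision stumps $\mathbf 1\{x_i\le a\}$.*

*(c) On the finite binary strings, let $h_v$ indicate the prefixes of the string $v$. The class $\{h_v\}$ has VC dimension one and infinite alternation number.*

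By (a), kNN needs $2^{\Omega(D)}$ examples under every feature map to learn one relevant bit to a small constant error. Choosing any consistent coordinate needs only $O(\log D)$. The classes in (b) and (c) are not kNN-learnable at all, although rows and columns are linearly separable with constant margin under one-hot encoding.

### 5.2 Randomized Feature Maps

In Theorem 4.1, the hard distribution may depend on the features. The following elementary bound shows that this order of choices matters. As in [21], it separates the information lost by a feature map from the sampling error in the feature space.

**Lemma 5.2.** *Suppose $f$ takes at most $M$ values in a metric space and $\mu\{h\ne g\circ f\}\le\varepsilon$ for some function $g$. Then 1NN over $f$ has expected error at most $2\varepsilon+M/(n+1)$ under $\mu$.*

If $f$ may depend on $\mu$, every VC class becomes learnable. Let $f$ list the labels given by an $\varepsilon$-cover of $\mathcal H$ in $L^1(\mu)$, whose size can be bounded independently of $\mu$ [14].

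Randomness can also help without any knowledge of $\mu$. On $\mathbb Z^2$, take $f(x)=(\pi(x_1),\pi(x_2))$, where the values of $\pi$ are independent and uniform on $\{1,\dots,M\}$. Any row or column agrees with a function of $f$ outside a set of expected mass at most $1/M$. With $M=\lceil n^{1/3}\rceil$, the expected error is $O(n^{-1/3})$. Halfplanes cannot be learned in this way.

**Theorem 5.3.** *For every $n$ there is a finite list of pairs $(\mu,h)$, with $\mu$ finitely supported on $\mathbb Z^2$ and $h$ a closed halfplane, such that for every $\rho$ and every $k\le n$ the kNN error averaged over the list is at least $2^{-14}$.*

*Consequently, if $(\rho,k)$ is drawn from any distribution, independently of the data, some pair in the list has expected error at least $2^{-14}$.*

## 6 Final Remarks

Our results concern the unweighted majority vote, with $k$ chosen before the data are seen. They are worst-case statements, consistent with good performance on distributions to which the features have been fitted. Two questions remain open. For dissimilarities with ties and $n<kd^2$, our upper and lower bounds differ polynomially in $d$. Also, we have not characterized the classes learnable with randomized feature maps.

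**Conclusion.** The classes that kNN can PAC learn under some feature map are exactly those that can be represented as unions of boundedly many intervals on a line. Further dimensions and asymmetric similarities add no learnable class, and they improve the asymptotic worst-case error by at most a constant factor.

## References

[1] M. K. Albert and D. W. Aha. Analyses of instance-based learning algorithms. *AAAI*, 1991.

[2] N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[3] J. Baxter and P. Bartlett. The canonical distortion measure in feature space and 1-NN classification. *NIPS*, 1997.

[4] S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.

[5] N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 2013.

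[6] K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. *NIPS*, 2014.

[7] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 1989.

[8] B. Collins, S. Kumari and V. G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894, 2020.

[9] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 1967.

[10] C. Crespelle and P. Gambette. (Nearly-)tight bounds on the contiguity and linearity of cographs. *Theoretical Computer Science*, 2014.

[11] J. Edmonds. Optimum branchings. *Journal of Research of the National Bureau of Standards B*, 1967.

[12] A. M. Frieze, G. Galbiati and F. Maffioli. On the worst-case performance of some algorithms for the asymmetric traveling salesman problem. *Networks*, 1982.

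[13] L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer. Efficient classification for metric data. *IEEE Transactions on Information Theory*, 2014.

[14] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

[15] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

[16] M. Herbster, G. Lever and M. Pontil. Online prediction on large diameter graphs. *NIPS*, 2008.

[17] P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

[18] P. Langley and W. Iba. Average-case analysis of a nearest neighbor algorithm. *IJCAI*, 1993.

[19] A. F. Pour and S. Ben-David. A novel data-dependent learning paradigm for large hypothesis classes. arXiv:2511.09996, 2025.

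[20] C. E. Priebe, J. G. DeVinney and D. J. Marchette. On the distribution of the domination number for random class cover catch digraphs. *Statistics & Probability Letters*, 2001.

[21] L. Rimanic, C. Renggli, B. Li and C. Zhang. On convergence of nearest neighbor classifiers over feature transformations. *NeurIPS*, 2020.

[22] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

[23] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 1977.

## A Proofs

### A.1 Exposed Sets

We build a connected multigraph with even degrees, using only $\rho$, and read the order from an Euler tour. When clusters point to each other in a cycle, we join the *targets* of the pointers. This choice lets us dispense with symmetry of $\rho$.

**Proof of Theorem 4.4.** Suppose first that $\mathcal X$ is finite.

*Construction.* Start with the partition of $\mathcal X$ into singleton clusters and a multigraph $G$ on $\mathcal X$ without edges. While at least two clusters remain, do the following.

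1. In each cluster $K$, pick any $x_K\in K$, and let $z_K$ minimize $\rho(x_K,\cdot)$ over $\mathcal X\setminus K$.
2. The map that sends $K$ to the cluster containing $z_K$ has no fixed point. It therefore has a cycle $K_1,\dots,K_r$ with $r\ge2$ and $z_{K_i}\in K_{i+1}$, where indices are taken modulo $r$.
3. Add to $G$ the $r$ edges $\{z_{K_{i-1}},z_{K_i}\}$. They form a cycle, which is a double edge if $r=2$. We say that $K_i$ *owns* the edge $\{z_{K_{i-1}},z_{K_i}\}$.
4. Replace $K_1,\dots,K_r$ by their union, which we call their *parent*.

The clusters that ever appear form a rooted tree with root $\mathcal X$. For a non-root cluster $K$, the symbols $x_K,z_K$ now refer to the step in which $K$ was merged.

Each added cycle meets every child of the new parent. By induction, every cluster is connected in $G$. All degrees are even, so the final $G$ has an Euler tour. Order $\mathcal X$ by first visit along this tour. The order is a subsequence of the tour, so $\operatorname{alt}_<(h)$ is at most the number of edges of $G$ whose endpoints have different labels. Call these edges *cut*.

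*Counting cut edges.* Fix $h$, which we may take to be nonconstant. Call a cluster *mixed* if $h$ is not constant on it. Call a non-root cluster $K$ *critical* if it is not mixed and $h(z_K)\ne h(x_K)$. Let $M$ and $e$ be the numbers of mixed and critical clusters.

If $K_i$ is neither mixed nor critical, then $z_{K_{i-1}}\in K_i$ gives

$$h(z_{K_{i-1}})=h(x_{K_i})=h(z_{K_i}),$$

so the edge owned by $K_i$ is not cut. For a parent $P$, let $b(P)$ count its children that are mixed or critical. The cycle added when $P$ was formed thus has at most $b(P)$ cut edges.

If $P$ is not mixed, this cycle has no cut edge. If $P$ is mixed, then $b(P)\ge1$. Otherwise $h$ would be constant on each child and along the cycle, and hence on $P$. A cycle cannot have exactly one cut edge. So for a mixed $P$ the number of cut edges is zero when $b(P)=1$, and it is at most $2(b(P)-1)$ in every case.

The root is mixed, and every mixed cluster is a parent. Every other mixed cluster has a mixed parent. So does every critical cluster $K$, since its parent contains both $x_K$ and $z_K$. Therefore $\sum_{P\text{ mixed}}b(P)=(M-1)+e$, and

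$$\operatorname{alt}_<(h)\le\sum_{P\text{ mixed}}2\big(b(P)-1\big)=2(e-1).$$

*Finding an exposed set.* Any two clusters are nested or disjoint. A critical cluster cannot properly contain another one, since it would then contain the mixed parent of the latter. So critical clusters are pairwise disjoint. For distinct critical $K,K'$, the choice of $z_K$ gives

$$\rho(x_K,z_K)\le\rho(x_K,x_{K'}).$$

Among the points $x_K$ of the critical clusters, those with the more frequent label therefore form an exposed set, with witnesses $z_K$. Hence $e\le2s_\rho(h)$, which proves the finite case.

*Countable domains.* Apply the finite case to each set $\{x_1,\dots,x_j\}$ to obtain an order $<_j$. A set exposed within this subdomain is also exposed in $\mathcal X$. By a diagonal argument, there is a subsequence along which the relative order of each pair of points is eventually constant. The limit is a linear order $<$ that does not depend on $h$. Every finite increasing sequence for $<$ is increasing for some $<_j$, so it has at most $4s_\rho(h)$ label changes. ∎

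The next proof combines Turán's bound with a double count of Kővári–Sós–Turán type.

**Proof of Lemma 4.5.** Let $m=|A|\ge1$. Let $r$ be the largest size of a subset of $A$ that is exposed for some concept of $\mathcal H$ and is strict or has a hub. Singletons show that $r\ge1$. We must prove $m\le32r^3$, so we may assume $m\ge6r$.

Fix witnesses $z_x$ for $A$. For distinct $x,x'\in A$, draw an arc $x\to x'$ when $\rho(x,x')=\rho(x,z_x)$. Let $D_x$ be the out-degree of $x$, and let $D$ be the average out-degree.

A subset that spans no arc is strict for $h$, so it has size at most $r$. Turán's bound says that a graph on $m$ vertices with average degree $\Delta$ has an independent set of size at least $m/(\Delta+1)$. Here $\Delta\le2D$, so

$$D-1\ \ge\ \frac m{2r}-\frac32\ \ge\ \frac m{4r}.$$

Next, take distinct $z,z'\in A$, and let $C$ be the set of their common in-neighbors. Choose $g\in\mathcal H$ with $g(z)\ne g(z')$. There is a subset $B\subseteq C$ of size at least $|C|/2$ on which $g$ is constant. One of $z,z'$, say $z$, has the opposite label under $g$. For distinct $x,x'\in B$,

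$$\rho(x,z)=\rho(x,z_x)\le\rho(x,x').$$

Thus $B$ is exposed for $g$ with hub $z$, and so $|C|\le2r$.

Count the triples $(x,z,z')$ with $z\ne z'$, $x\to z$ and $x\to z'$. By convexity,

$$m\Big(\frac m{4r}\Big)^2\le mD(D-1)\le\sum_{x\in A}D_x(D_x-1)\le2rm^2 .$$

This gives $m\le32r^3$. ∎

### A.2 Error Rates of a kNN Classifier

The upper bound uses the standard leave-one-out argument [15].

**Proof of Lemma 4.6.** We may assume that $a=\operatorname{alt}_<(h)$ is finite. Then $\mathcal X$ splits into $a+1$ maximal intervals on which $h$ is constant. Give the query its own mark, so that we have $n+1$ exchangeable marked points. Call an index $i$ *affected* if one of the $k$ nearest neighbors of $X_i$ among the other $n$ points has a different label.

Suppose that such a neighbor lies to the right of the interval $J$ containing $X_i$. Every point $X_j\in J$ with $j\ne i$ and $f_<(X_j)\ge f_<(X_i)$ is strictly closer to $X_i$ than that neighbor. So there are at most $k-1$ such indices $j$. Applying this to a leftmost point of $J$ that is affected from the right shows that at most $k$ indices in $J$ are affected from the right. The same holds on the left.

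Only $a$ intervals have points to their right, and only $a$ have points to their left. Hence at most $2ka$ indices are affected. By exchangeability, the query is affected with probability at most $2ka/(n+1)$. ∎

**Proof of Lemma 4.7.** In case (i), Markov's inequality shows that, with probability at least $7/8$, the sample has fewer than $k/2$ points of label $h(x)$. The vote is then wrong.

In case (ii), the same argument shows that, with probability at least $7/8$, the segment $I$ contains fewer than $k/2$ training points of label $h(x)$. A binomial distribution with an integer mean has that mean as its median [22]. So $I$ contains at least $k$ training points with probability at least $1/2$. Both events hold with probability at least $3/8$. In that case the $k$ nearest neighbors all lie in $I$, and fewer than half of them have label $h(x)$. ∎

**Proof of Lemma 4.8.** Suppose first that $A=\{x\}$. Put mass $k/(16n)$ on $x$ and the rest on its witness. Lemma 4.7(i) gives error at least $3k/(128n)\ge k/(100n)$.

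For a general $A$, fix witnesses. Let $t_x$ be the number of $x'\in A\setminus\{x\}$ with $\rho(x,x')=\rho(x,z_x)$. For each witness $z$, put

$$w_z=\max\{1+t_x: z_x=z\},\qquad w=\sum_z w_z.$$

Always $w\le m^2$. If $A$ is strict or has a hub, suitable witnesses give $w\le m$. Assume that

$$k\,(m/32+w)\le n. \tag{A.1}$$

Let $\mu$ put mass $p=k/(32n)$ on each point of $A$ and mass $kw_z/n$ on each witness $z$. Any remaining mass goes to one of the witnesses.

Fix $x\in A$, and let $I$ be the initial segment ending at the key $\big(\rho(x,z_x),\,1/(1+t_x)\big)$. The only points of the support with label $h(x)$ are those of $A$. Among them, only $x$ and the $t_x$ tied points can contribute to $I$. Their total contribution is at most

$$p+\frac{p\,t_x}{1+t_x}\le\frac k{16n}.$$

The witness $z_x$ contributes $\mu(z_x)/(1+t_x)\ge k/n$. By Lemma 4.7(ii), each $x\in A$ is misclassified with probability at least $3/8$. Hence (A.1) implies

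$$R_{n,k}(\rho,h)\ge\frac38\,mp\ge\frac{km}{100n}. \tag{A.2}$$

If $n\ge2km^2$, then (A.1) holds, which completes (i).

For (ii), if $n<2k$, a singleton subset of $A$ already gives error at least $1/200$. Otherwise pass to a subset of size

$$m'=\min\{m,\lfloor n/(2k)\rfloor\}\ge\min\{m,\,n/(4k)\}.$$

This subset has $w\le m'$, so it satisfies (A.1). Now (A.2) gives the claim. ∎

### A.3 Examples and Randomized Features

**Proof of Proposition 5.1.** Suppose that $N$ concepts together separate all pairs of points of a finite set $S$. In any order, each of the $|S|-1$ consecutive pairs of $S$ is separated by one of them. So some concept alternates at least $(|S|-1)/N$ times. This proves (a). For (b), take $S=\{1,\dots,L\}^2$ and $N=2L$, and let $L\to\infty$.

For (c), two incomparable strings are never both labeled $1$. For two comparable strings, the longer one is labeled $1$ only if the shorter one is. Hence no pair is shattered, while any single nonempty string is.

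The lower bound that follows is a variant of the logarithmic bound in [10]. Take any order, restrict it to the strings of length at most $L$, where $L\ge1$, and draw $v$ uniformly from $\{0,1\}^L$. For distinct strings $x,x'$ of length at most $L$,

$$\mathbb P\big(h_v(x)\ne h_v(x')\big)\ge2^{-|x|-1}.$$

Indeed, if $x'$ is a prefix of $x$, this probability is $2^{-|x'|}-2^{-|x|}\ge2^{-|x|}$. Otherwise, given $h_v(x)=1$, we have $h_v(x')=0$ with probability at least $1/2$.

Assign to each $x$ a consecutive pair that contains it. Each pair is used at most twice, so

$$\mathbb E\operatorname{alt}_<(h_v)\ge\frac12\sum_{|x|\le L}2^{-|x|-1}=\frac{L+1}4 .$$

Since $L$ is arbitrary, the alternation number is infinite. ∎

**Proof of Lemma 5.2.** Among $n+1$ points, at most $M$ are alone in their level set of $f$. By exchangeability, the level set of $X$ contains no training point with probability at most $M/(n+1)$.

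Given the level set of $X$, and given that it contains a training point, the nearest neighbor $X'$ has law $\mu$ conditioned on that set. An error then requires $h(X)\ne g(f(X))$ or $h(X')\ne g(f(X'))$. Each of these events contributes probability at most $\varepsilon$. ∎

For halfplanes, we put one class on a random line and the other class beside it. Seen from a query on the line, the second class will resemble a mixture of lines through the query with perturbed slopes. No fixed ranking can consistently prefer the true slope to its perturbations.

**Proof of Theorem 5.3.** Write $[L]=\{1,\dots,L\}$.

*Construction.* We use the standard multiplicative Følner set

$$W=\Big\{\pm\prod_{p\le n,\ p\text{ prime}}p^{e_p}\ :\ e_p\in\{0,\dots,n^2-1\}\Big\}.$$

An integer $j\in[n]$ has at most $n$ prime factors, counted with multiplicity. A union bound over the exponents therefore gives

$$|jW\setminus W|\le|W|/n\qquad\text{for all }j\in[n]. \tag{A.3}$$

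Let $B=4\max W$ and $\lambda=1/256$. Draw $a\in[2nB]$, $b\in[B]$ and $\sigma\in\{-1,1\}$ uniformly and independently. Let $t$ be uniform on $[n]$. Let $N_\sigma$ be the law of $(t,\,a+bt+w)$, where $w$ is independent of $t$ and uniform on the elements of $W$ with sign $\sigma$. Define

$$\mu=\lambda\,\mathrm{Law}(t,\,a+bt)+(1-\lambda)N_\sigma,\qquad h(t,v)=\mathbf 1\{\sigma(v-a-bt)\le0\}.$$

Points on the line have label $1$, and points drawn from $N_\sigma$ have label $0$. The list consists of these pairs $(\mu,h)$, one for each $(a,b,\sigma)$.

Fix $\rho$ and $k$. If $k>n/16$, then $\lambda\le k/(16n)$, and Lemma 4.7(i) gives error at least $3\lambda/8$. So assume $q:=16k/n\le1$.

*Conditioning on the query.* With probability $\lambda$, the query $x=(t_0,v_0)$ lies on the line. For all $t_0\in[n]$, $b\in[B]$ and integers $v_0\in(nB,2nB]$, the intercept $v_0-bt_0$ belongs to $[2nB]$. Hence a query on the line has $v_0\in(nB,2nB]$ with probability $1/2$. Given any such $x$, the variables $b$ and $\sigma$ remain independent and uniform. Fix such an $x$. From now on, all distributions of points include an independent uniform mark.

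*Comparing slopes.* For each integer $s$, let $L_s$ be the law of $(t,\,v_0+s(t-t_0))$. Thus $L_b$ is the line component of $\mu$. Since $L_s$ involves finitely many points and the marks have no atoms, we can choose an initial segment $I_s$ for $x$ with $L_s(I_s)=q$. These choices do not depend on $b$ or $\sigma$.

Let $w$ be uniform on $W$ and independent of $b$. Initial segments for $x$ are nested, so

$$\mathbb P(I_{b+w}\subseteq I_b)+\mathbb P(I_b\subseteq I_{b+w})\ge1.$$

The substitution $(b,w)\mapsto(b+w,-w)$ exchanges the two events. It changes the law of $(b,w)$ by at most $\max W/B=1/4$ in total variation. Hence $\mathbb P(I_{b+w}\subseteq I_b)\ge3/8$.

Call $b$ *bad* if $\mathbb P_w(I_{b+w}\subseteq I_b)\ge1/4$. If $\beta$ is the probability that $b$ is bad, then $3/8\le\beta+(1-\beta)/4$, so $\beta\ge1/6$. For a bad $b$,

$$\mathbb E_w\,L_{b+w}(I_b)\ge q/4=4k/n. \tag{A.4}$$

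*From perturbed lines to the opposite class.* A point drawn from the mixture $\mathbb E_wL_{b+w}$ has the form $(t,\,a+bt+w(t-t_0))$. A point drawn from $\frac12(N_1+N_{-1})$ has the form $(t,\,a+bt+w)$. The event $t=t_0$ has probability $1/n$. For any other $t$, the offset $w(t-t_0)$ is uniform on $|t-t_0|\,W$. By (A.3), the two mixtures are therefore within $2/n$ in total variation. Now (A.4) gives

$$\tfrac12\big(N_1(I_b)+N_{-1}(I_b)\big)\ge\frac{4k}n-\frac2n\ge\frac{2k}n .$$

So for every bad $b$, at least one sign $\sigma$ has $N_\sigma(I_b)\ge2k/n$. For that sign, a training point lies in $I_b$ with label $0$ with probability at least $2(1-\lambda)k/n\ge k/n$. It lies in $I_b$ with label $1$ with probability $\lambda q=k/(16n)$. By Lemma 4.7(ii), the query is misclassified with probability at least $3/8$.

Multiplying the probabilities of the successive events, the average error is at least

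$$\lambda\cdot\frac12\cdot\frac16\cdot\frac12\cdot\frac38=2^{-14}.$$

The list does not depend on $\rho$ or $k$. Averaging over a random $(\rho,k)$ therefore proves the last claim. ∎
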